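# Kernel IPML on the Torus Reaches the Schrödinger Bridge and Generically Leaves It

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional maximum likelihood (IPML) estimates a Schrödinger bridge by fitting forward and backward drifts in turn with Gaussian process (GP) regression. In experiments its iterates first improve and then move away from the prior dynamics. We determine where they go. We work on a flat torus of any dimension, with arbitrary smooth positive marginals and an arbitrary smooth prior drift. A sufficiently smooth Matérn GP is fitted separately at each time, in the limit of continuous time and infinitely many trajectories, with a small ridge parameter $\lambda$. We prove that the drift error after $i$ iterations is $O(\theta^i+i\lambda)$ with $\theta<1$. For an open dense set of marginals, the error is also at least a constant times $\min(i\lambda,1)$ once $i$ exceeds a multiple of $\ln(1/\lambda)$, even when the prior drift is the GP mean. All but $O(1/\lambda)$ iterates lie in any prescribed neighbourhood of the critical points of a different transport problem. For zero GP means, its cost is the action of diffeomorphic registration plus a score penalty, and the prior does not appear in it.

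## 1 Introduction

The Schrödinger bridge problem (SBP) asks for the process closest to a prior diffusion among those with two prescribed marginals. The prior carries the scientific content of the answer, since many processes share the same marginals. Vargas et al. (2021) and De Bortoli et al. (2021) made the problem accessible to regression. They run the iterative proportional fitting procedure (IPFP) and learn each time reversal from simulated paths.

These methods can lose the prior. Vargas et al. (2021) observed that the drift fitted by IPML eventually deviates from it, and that using the prior as the GP mean reduces the error. They conjectured that the error grows at most linearly in the number of iterations if the approximate projections are non-expansive, and does not grow if they are contractive. The phenomenon is now called *prior forgetting*. An upper bound cannot say whether forgetting must occur, or what the algorithm computes afterwards.

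We answer both questions for the population version of IPML on the torus, with smooth data and with Matérn GPs that are independent across time. The marginals need not be Gaussian, log-concave or close to each other. Our contributions are:

- We prove a linear accumulation bound without assuming any Lipschitz property of the projections (Theorem 1a).
- We prove a matching lower bound for an open dense set of marginals, whatever fixed smooth GP means are used (Theorems 1b and 2). The iterates leave the bridge and never return, although their marginals stay accurate.
- We identify the variational problem that governs the long run (Theorem 1c). It is defined by the GP and the marginals. For data close to the GP means, the iterates settle near its unique minimiser (Corollary 1).

## 2 Technical Background

### 2.1 Dynamic Formulation

Let $\mathbb T=\mathbb R^d/(L\mathbb Z)^d$, and let $\pi_0,\pi_1$ be smooth positive probability densities on $\mathbb T$. We take unit volatility. Any other constant volatility reduces to this by rescaling space.

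For a drift $a$, let $\mathbb P_a$ be the law of
$$dX_t=a_t(X_t)\,dt+dW_t,\qquad X_0\sim\pi_0 .$$
For a drift $c$, let $\mathbb Q_c$ be the law of the diffusion that starts from $\pi_1$ at time 1 and runs backwards with drift $c$. Both are indexed by forward time. Their marginals $\rho$ and $\sigma$ solve
$$\partial_t\rho=\tfrac12\Delta\rho-\operatorname{div}(\rho a),\qquad -\partial_t\sigma=\tfrac12\Delta\sigma-\operatorname{div}(\sigma c).$$

**Definition 1.** Given a smooth prior drift $b$ on $[0,1]\times\mathbb T$, the Schrödinger bridge $\mathbb P^*$ minimises $D_{\rm KL}(\mathbb P\|\mathbb P_b)$ among path measures with marginals $\pi_0,\pi_1$.

We write $|f|_k$ for the $H^k(\mathbb T)$ norm. For functions of $(t,x)$ we set
$$\|f\|_k^2=\int_0^1|f_t|_k^2\,dt,\qquad [f]_k=\sup_t|f_t|_k,\qquad \langle f,g\rangle=\iint f\cdot g,\qquad \|f\|_{(\rho)}^2=\langle \rho f,f\rangle .$$

### 2.2 Time Reversal of Diffusions

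The forward drift $a$ and backward drift $c$ of one diffusion with marginals $\rho=e^{\varphi}$ satisfy $a+c=\nabla\varphi$ (Nelson 1967; Anderson 1982). Its current velocity $v=(a-c)/2$ satisfies $\partial_t\rho+\operatorname{div}(\rho v)=0$, that is,
$$\partial_t\varphi+\operatorname{div}v+v\cdot\nabla\varphi=0. \tag{1}$$

**Lemma 1.** *Let two diffusions have smooth positive marginals $\rho,\sigma$, and forward and backward drifts $(a,c+m)$ and $(a+n,c)$ respectively. Then $\nabla\ln(\rho/\sigma)=m-n$ and*
$$\frac d{dt}D_{\rm KL}(\rho_t\|\sigma_t)=\frac12\int\rho\,(|n|^2-|m|^2).$$

*Proof.* The first claim is Nelson's relation. The first current velocity minus the second is $-(m+n)/2$. The derivative is therefore $-\frac12\int\rho\,(m+n)\cdot\nabla\ln(\rho/\sigma)$. ∎

For $\mathbb P_a$ and $\mathbb Q_c$ we have $m=\nabla\ln\rho-a-c$ and $n=\nabla\ln\sigma-a-c$. Hence
$$D(a,c):=D_{\rm KL}(\rho_1\|\pi_1)+\tfrac12\|m\|_{(\rho)}^2=D_{\rm KL}(\pi_0\|\sigma_0)+\tfrac12\|n\|_{(\rho)}^2 . \tag{2}$$
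By Girsanov's theorem, $D(a,c)=D_{\rm KL}(\mathbb P_a\|\mathbb Q_c)$.

### 2.3 Iterative Proportional Fitting Procedure

Exact IPFP starts from $a=b$ and alternates the updates $c\leftarrow\nabla\ln\rho-a$ and $a\leftarrow\nabla\ln\sigma-c$. The following facts are classical.

**Lemma 2.** *The bridge has smooth positive marginals $\rho^*$ and smooth drifts $(a^*,c^*)$. These depend continuously on $(\pi_0,\pi_1)$ in $C^\infty$. The drifts of exact IPFP converge to $(a^*,c^*)$ in $C^\infty$.*

*Proof.* The prior transition density $p(x,y)$ from time 0 to time 1 is smooth and positive. The bridge has endpoint density $f_0(x)p(x,y)f_1(y)$, where
$$f_0=\pi_0\Big/\!\int pf_1\,dy,\qquad f_1=\pi_1\Big/\!\int f_0p\,dx .$$
IPFP iterates these equations and contracts Hilbert's projective metric (Chen, Georgiou and Pavon 2016a). Its iterates, normalised by $\int f_1=1$, thus converge uniformly to the unique normalised solution.

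The equations bound the normalised functions from below and in every $C^k$, locally uniformly in the marginals. This gives convergence in $C^\infty$ and, with uniqueness, continuous dependence. Finally,
$$a^*=b+\nabla\ln h,\qquad c^*=-b+\nabla\ln\hat h,\qquad \rho^*=h\hat h, \tag{3}$$
where $h$ and $\hat h$ solve the backward and forward Kolmogorov equations of the prior with $h_1=f_1$ and $\hat h_0=f_0$. The drifts of the iterates have the same form. ∎

## 3 Methodology

### 3.1 IPML with Gaussian Processes

Fix a lengthscale $\ell>0$ and an integer $s>d/2+2$. Let $A=(1-\ell^2\Delta)^s$, so that $A^{-1}$ is a periodic Matérn covariance. Its reproducing kernel Hilbert space (RKHS) norm is given by $|f|_A^2=\int f\cdot Af$. We put $\|f\|_A^2=\langle f,Af\rangle$. Fix smooth GP means $\bar a,\bar c$. They may be zero, or the forward and backward drifts of the prior.

A backward step of IPML simulates $N$ independent Euler–Maruyama paths from $\pi_0$, with the current forward drift and step $\Delta t$. On each grid interval $[t_k,t_{k+1})$ the new backward drift is
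$$\arg\min_f\ \frac1N\sum_{j=1}^N\Big|f(X^j_{k+1})-\frac{X^j_k-X^j_{k+1}}{\Delta t}\Big|^2+\lambda|f-\bar c_{t_k}|_A^2, \tag{4}$$
with increments taken in $\mathbb R^d$. This is the GP posterior mean for noise variance $1/\Delta t$ and prior covariance $(\lambda N\Delta t)^{-1}A^{-1}$. The forward step is symmetric. We analyse the population form of this procedure.

**Algorithm 1 (kernel IPML).** Set $a_0=b$. For $i=0,1,\dots$, let $\rho^i$ and $\sigma^i$ be the marginals of $\mathbb P_{a_i}$ and $\mathbb Q_{c_i}$, and set
$$c_i=\arg\min_c\ \|c+a_i-\nabla\ln\rho^i\|^2_{(\rho^i)}+\lambda\|c-\bar c\|_A^2,$$
$$a_{i+1}=\arg\min_a\ \|a+c_i-\nabla\ln\sigma^i\|^2_{(\sigma^i)}+\lambda\|a-\bar a\|_A^2 .$$

**Proposition 1.** *For fixed $\lambda>0$ and $i$, the drifts of the sampled algorithm converge in probability to $(a_i,c_i)$, in the norm $\|\cdot\|_s$, as $\Delta t\to0$ and $N\Delta t\to\infty$.*

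The proof is in Appendix H. Algorithm 1 therefore describes the sampled algorithm over any fixed number of iterations, when the grid is fine and the sample is large.

### 3.2 The Kernel Energy

Let
$$\mathcal H=L^2(0,1;H^s(\mathbb T;\mathbb R^d)),\qquad \mathcal Y=L^2(0,1;H^{s+1})\cap H^1(0,1;H^{s-1})\subset C([0,1];H^s).$$
Let $\mathcal Y_0$ be the subspace of $\mathcal Y$ whose elements vanish at $t=0,1$.

**Definition 2.** The feasible set $\mathcal M$ consists of the pairs $(v,\varphi)\in\mathcal H\times\mathcal Y$ that solve (1) with $\varphi_0=\ln\pi_0$ and $\varphi_1=\ln\pi_1$. We identify such a pair with its drifts $a=v+\frac12\nabla\varphi$ and $c=-v+\frac12\nabla\varphi$. The *kernel energy* is
$$E(a,c)=\tfrac12\|a-\bar a\|_A^2+\tfrac12\|c-\bar c\|_A^2 .$$
A point of $\mathcal M$ is *critical* if the derivative of $E$ vanishes on every $(\dot v,\dot\varphi)\in\mathcal H\times\mathcal Y_0$ with
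$$\partial_t\dot\varphi+v\cdot\nabla\dot\varphi+\operatorname{div}\dot v+\dot v\cdot\nabla\varphi=0. \tag{5}$$

Appendix D shows that $\mathcal M$ is a manifold and that (5) describes its tangent space. For zero means,
$$E=\int_0^1\Big(|v_t|_A^2+\tfrac14|\nabla\ln\rho_t|_A^2\Big)dt .$$
The first term is the action of large deformation diffeomorphic metric mapping (Dupuis, Grenander and Miller 1998; Beg et al. 2005). The SBP with a Brownian prior minimises the same expression with the $L^2(\rho_t)$ norm in place of the RKHS norm (Chen, Georgiou and Pavon 2016b).

### 3.3 Long-Run Behaviour of IPML

We measure distances between pairs of drifts by the sum of their two $\|\cdot\|_0$ distances. Put
$$\mathrm{err}_i=\|a_i-a^*\|_0+\|c_i-c^*\|_0,\qquad E^*=E(a^*,c^*).$$
By Girsanov's theorem, $\mathrm{err}_i^2$ is comparable to $D_{\rm KL}(\mathbb P^*\|\mathbb P_{a_i})+D_{\rm KL}(\mathbb P^*\|\mathbb Q_{c_i})$.

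**Theorem 1.** *Let $\pi_0,\pi_1$ be smooth and positive on $\mathbb T$, let $b,\bar a,\bar c$ be smooth, and let $s>d/2+2$ be an integer. There are constants $C,\lambda_0>0$ and $\theta\in(0,1)$, and a compact set $\mathcal K$ of critical points with $E\le E^*$, such that Algorithm 1 has the following properties for $0<\lambda\le\lambda_0$.*

*(a) For every $i\ge0$,*
$$\mathrm{err}_i\le C\big(\theta^i+\min(i\lambda,1)\big).$$
*For every $i\ge C\ln(1/\lambda)$ we also have $D_{\rm KL}(\mathbb P_{a_i}\|\mathbb Q_{c_i})\le C\lambda$. In particular, both marginal errors in (2) are at most $C\lambda$.*

*(b) If the bridge is not a critical point of $E$, then for every $i\ge C\ln(1/\lambda)$,*
$$\mathrm{err}_i\ge C^{-1}\min(i\lambda,1).$$

*(c) For every $\varepsilon>0$ there are $C_\varepsilon,\lambda_\varepsilon>0$ such that, if $\lambda\le\lambda_\varepsilon$, at most $C_\varepsilon/\lambda$ terms of the infinite sequence $(a_i,c_i)$ lie at distance more than $\varepsilon$ from $\mathcal K$.*

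The hypothesis of (b) is the typical case.

**Theorem 2.** *Fix $A,b,\bar a,\bar c$ as in Theorem 1. For all $(\pi_0,\pi_1)$ in a $C^\infty$-open and dense set of smooth positive densities, the bridge is not a critical point of $E$.*

Neither $E$ nor $\mathcal M$ involves $b$, except through the user's choice of means. In general $b$ may still select among critical points. Near the means even this dependence disappears.

**Corollary 1.** *In the setting of Theorem 1, let $\bar a,\bar c$ be the forward and backward drifts of one diffusion with smooth positive marginals $\bar\rho$. There is $\varepsilon_0>0$, depending only on that diffusion and on $A$, with the following property. Suppose that $E^*\le\varepsilon_0$ and $|\ln\pi_j-\ln\bar\rho_j|_s\le\varepsilon_0$ for $j=0,1$. Then $E$ has a unique minimiser on $\mathcal M$, and $\mathcal K$ consists of that point.*

### 3.4 Outline of the Proof

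Every feasible diffusion is a fixed point of exact IPFP. Nothing in the iteration opposes motion along $\mathcal M$, so the small bias of the regression decides that motion.

The natural candidate for a Lyapunov function is $E+D/\lambda$. The backward step minimises it exactly. The forward step does not, because it uses the opposite direction of relative entropy. The discrepancy is cubic in the mismatch between $\mathbb P_a$ and $\mathbb Q_c$ and the length of the step.

The main estimate, Lemma 5, controls the mismatch by the step length. It comes from differentiating $\int(\rho-\sigma)A\ln\rho$ in time, where the nonlinear terms of highest order cancel. It yields a function that can increase only near critical values of $E$. Analyticity shows that finitely many such values matter, which controls all iterations. A separate argument treats the first $O(\ln(1/\lambda))$ iterations.

## 4 Related Methodology

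**Approximate IPFP.** Conjecture 1 of Vargas et al. (2021) bounds the drift error by $\epsilon i+S/i$, where $\epsilon$ is the error of one step taken from an exact iterate and $S$ is the optimal entropy. It assumes non-expansiveness and a rate for exact IPFP. In our setting $\epsilon=O(\lambda)$. Theorem 1a proves linear accumulation without those assumptions, and Theorem 1b excludes an $O(\epsilon)$ error floor. Chen et al. (2023) bound the *marginal* error of approximate IPFP when the iterates keep the product form of the exact ones. Deligiannidis, De Bortoli and Doucet (2024) prove stability under perturbation of the marginals, uniformly in the iteration. Pooladian and Niles-Weed (2024) and Maeda, Yao and Nitanda (2025) give statistical rates for estimators built from Sinkhorn potentials. These four analyses keep the reference kernel fixed, whereas drift regression changes it at every step.

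**Prior forgetting.** The effect is discussed by Fernandes et al. (2022), Vargas et al. (2024) and Kholkin et al. (2026), who study modified objectives or algorithms. Vargas et al. (2024) also relate IPFP to alternating minimisation of a single relative entropy, which is the role of $D$ here. De Bortoli et al. (2024) compute error accumulation for iterative Markovian fitting in a Gaussian model. We know of no earlier description of the long-run behaviour of regularised IPML.

**Repeated regularisation.** Mobahi, Farajtabar and Bartlett (2020) show that refitting a kernel regression to its own predictions amplifies the regularisation. Slow motion along a manifold of equilibria is well understood in finite dimensions (Katzenberger 1991; Boursier, Pesme and Dragomir 2025). These works supply the intuition for Theorem 1. Here the manifold has infinite dimension, the perturbation $\lambda A$ is unbounded, and the sampling distribution changes with the iterate. The analytic reduction in Lemma 7 follows the method of Simon (1983).

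## 5 An Exactly Solvable Example

Let both marginals be uniform, and let $b\ne0$ be divergence free, as for an incompressible current. The bridge is then the prior itself. With zero means every iterate has uniform marginals, and
$$a_i=(1+\lambda A)^{-2i}b .$$
The constraints hold exactly at every iteration. Yet the current is erased, fine scales first, and the limit is Brownian motion, which minimises $E$.

With means $(b,-b)$ this example is stationary. By Theorem 2, an arbitrarily small change of the marginals is enough to make the iterates leave the bridge again.

## 6 Limitations and Opportunities

Our kernel acts in space and is independent across time. The experiments of Vargas et al. (2021) use exponential and exponentiated quadratic kernels on Euclidean space and time jointly, which our proof does not cover. Our constants are not explicit and may depend badly on the dimension, the volatility and the marginals. Proposition 1 keeps $\lambda$ fixed, so it does not describe regimes where sampling noise dominates the ridge bias. Outside Corollary 1, we do not prove that the iterates select a single critical point, or that this point is a minimiser.

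### Conclusion

In the setting studied here, IPML reaches the Schrödinger bridge to accuracy $O(\lambda\ln(1/\lambda))$ in $O(\ln(1/\lambda))$ iterations. For generic marginals it has moved a fixed distance away after $O(1/\lambda)$ iterations. Its long-run behaviour is governed by the kernel energy. Since the marginals remain accurate throughout, checking them does not certify that the bridge has been found.

## References

Anderson, B. D. O. 1982. Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12.

Beg, M. F.; Miller, M. I.; Trouvé, A.; and Younes, L. 2005. Computing large deformation metric mappings via geodesic flows of diffeomorphisms. *Int. J. Comput. Vis.* 61.

Boursier, E.; Pesme, S.; and Dragomir, R.-A. 2025. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. Preprint.

Chen, Y.; Georgiou, T. T.; and Pavon, M. 2016a. Entropic and displacement interpolation: a computational approach using the Hilbert metric. *SIAM J. Appl. Math.* 76.

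Chen, Y.; Georgiou, T. T.; and Pavon, M. 2016b. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.* 169.

Chen, Y.; Deng, W.; Fang, S.; Li, F.; et al. 2023. Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. *ICML*. arXiv:2305.07247.

De Bortoli, V.; Thornton, J.; Heng, J.; and Doucet, A. 2021. Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*.

De Bortoli, V.; Korshunova, I.; Mnih, A.; and Doucet, A. 2024. Schrödinger bridge flow for unpaired data translation. arXiv:2409.09347.

Deligiannidis, G.; De Bortoli, V.; and Doucet, A. 2024. Quantitative uniform stability of the iterative proportional fitting procedure. *Ann. Appl. Probab.* 34.

Dupuis, P.; Grenander, U.; and Miller, M. I. 1998. Variational problems on flows of diffeomorphisms for image matching. *Quart. Appl. Math.* 56.

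Fernandes, D. L.; Vargas, F.; Ek, C. H.; and Campbell, N. D. F. 2022. Shooting Schrödinger's cat. *Symposium on Advances in Approximate Bayesian Inference*.

Katzenberger, G. S. 1991. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.

Kholkin, S.; Ksenofontov, G.; Li, D.; et al. 2026. Diffusion & adversarial Schrödinger bridges via iterative proportional Markovian fitting. *ICLR*. arXiv:2410.02601.

Maeda, I.; Yao, R.; and Nitanda, A. 2025. Statistical analysis of the Sinkhorn iterations for two-sample Schrödinger bridge estimation. arXiv:2510.22560.

Mobahi, H.; Farajtabar, M.; and Bartlett, P. L. 2020. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*.

Nelson, E. 1967. *Dynamical Theories of Brownian Motion*. Princeton University Press.

Pooladian, A.-A., and Niles-Weed, J. 2024. Plug-in estimation of Schrödinger bridges. arXiv:2408.11686.

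Simon, L. 1983. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math.* 118.

Taylor, M. E. 2011. *Partial Differential Equations III*, 2nd edition. Springer.

Vargas, F.; Thodoroff, P.; Lamacraft, A.; and Lawrence, N. D. 2021. Solving Schrödinger bridges via maximum likelihood. arXiv:2106.02081.

Vargas, F.; Padhy, S.; Blessing, D.; and Nüsken, N. 2024. Transport meets variational inference: controlled Monte Carlo diffusions. *ICLR*. arXiv:2307.01050.

# Appendix

## A Assumptions and Notation

The assumptions of Theorem 1 hold throughout, and $\lambda\le1$ is small. The positive constants $C$ (large) and $\kappa$ (small) may change from line to line. They depend on the data, on Sobolev indices, and on $R$ when a bound $\|a\|_s\le R$ is assumed. Except in Appendix H, they do not depend on $\lambda$ or on the iteration.

Since $s>d/2+2$, we have $H^s\subset C^2$, and $H^{s-1}$ is an algebra. We use the following standard inequalities (Taylor 2011, Chapter 13).

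**(P) Products and compositions.** If $|\alpha|+|\alpha'|\le k$, then
$$|\partial^\alpha f\,\partial^{\alpha'}g|_0\le C(|f|_\infty|g|_k+|f|_k|g|_\infty).$$
If $f$ takes values in a fixed compact interval on which $F$ is smooth, then $|F(f)|_k\le C(1+|f|_k)$.

**(I) Interpolation.** For $j\le k$ we have $\|f\|_j\le C\|f\|_0^{1-j/k}\|f\|_k^{j/k}$. Also
$$|f|_\infty\le C|f|_0^{1-d/(2s)}|f|_s^{d/(2s)}\le C\lambda^{-d/(4s)}\big(|f|_0+\sqrt\lambda\,|f|_s\big).$$

**(G) Gårding's inequality.** If $\omega\ge\kappa$ and $|\omega|_s\le C$, then $\int\omega f\cdot Af\ge\kappa|f|_s^2-C|f|_0^2$.

To check (G) at this regularity, write the integral as a positive combination of the terms $\int\partial^\alpha(\omega f)\cdot\partial^\alpha f$ with $|\alpha|\le s$. By (P), $|\partial^\alpha(\omega f)-\omega\partial^\alpha f|_0\le C|f|_{s-1}$. Now interpolate.

A *sweep* is one iteration $a\mapsto c\mapsto a'$ of Algorithm 1, started from any smooth $a$. Let $\rho=e^\varphi$, $\sigma=e^\psi$ and $\rho'$ be the marginals of $\mathbb P_a$, $\mathbb Q_c$ and $\mathbb P_{a'}$. Set
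$$r=\nabla\varphi-a,\qquad r'=\nabla\psi-c,\qquad v=\tfrac12(a-r),\qquad e=\rho-\sigma,$$
$$m=r-c,\qquad m'=r'-a',\qquad \delta=a'-a,\qquad n=r'-a=m'+\delta .$$
Thus $r,r'$ are the exact reversed drifts and $m,m'$ are the regression residuals. The normal equations are
$$\rho m=\lambda A(c-\bar c),\qquad \sigma m'=\lambda A(a'-\bar a). \tag{6}$$
All these functions are smooth, by parabolic and elliptic regularity.

Let $\|f\|_\lambda^2=\|f\|_0^2+\lambda\|f\|_s^2$, and define
$$u=\|\delta\|_\lambda/\lambda,\qquad G=\|m\|_\lambda+\|n\|_\lambda,\qquad y=\|a\|_{2s},\qquad y'=\|a'\|_{2s}.$$
We write $u_i,y_i,m_i$, and so on, for the sweep started from $a_i$.

## B Estimates for Half Bridges

Both lemmas in this section have time-reversed versions, which we use freely.

**Lemma 3.** *Suppose $\|a\|_s\le R$.*

*(i) We have $\kappa\le\rho\le C$, and $[\varphi]_k+\|\varphi\|_{k+1}\le C(1+\|a\|_k)$ for each $k\ge s$.*

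*(ii) Let $\rho,\tilde\rho$ solve the forward equation with drifts $a,\tilde a$ of $\mathcal H$-norm at most $R$. Suppose both obey the bounds in (i) for $k=s$. Then on any interval $[t_0,1]$, for $k\in\{0,s\}$,*
$$[\rho-\tilde\rho]_k+\|\nabla\ln\rho-\nabla\ln\tilde\rho\|_k\le C\big(|\rho_{t_0}-\tilde\rho_{t_0}|_k+\|a-\tilde a\|_k\big).$$

*(iii) For every $\eta>0$,*
$$\|\nabla Ar\|_{(1/\rho)}^2\le\|\nabla Aa\|_{(1/\rho)}^2+\eta\|a\|_{2s+1}^2+C_\eta .$$

*Proof.* (i) Since $\int_0^1|\operatorname{div}a|_\infty\,dt\le C$, the maximum principle gives the pointwise bounds. By (P),
$$\tfrac d{dt}|\rho|_k^2+\tfrac12|\nabla\rho|_k^2\le2|\rho a|_k^2\le C\big(|a|_\infty^2|\rho|_k^2+|a|_k^2\big).$$
Grönwall's inequality bounds $\rho$, and (P) transfers the bounds to $\varphi$.

(ii) The difference $z=\rho-\tilde\rho$ solves
$$\partial_tz=\tfrac12\Delta z-\operatorname{div}\big(za+\tilde\rho(a-\tilde a)\big),$$
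and $|za|_k\le C|a|_s|z|_k$. The same energy estimate bounds $[z]_k+\|\nabla z\|_k$. Finally, $\nabla\ln\rho-\nabla\ln\tilde\rho=(\nabla z-z\nabla\ln\tilde\rho)/\rho$.

(iii) Put $k=2s+1$, $B=\partial_jA$, $\chi=B\varphi$ and $\omega=1/\rho$. By (1),
$$\partial_t\chi+v\cdot\nabla\chi=-\operatorname{div}Bv-[B,v\cdot\nabla]\varphi,\qquad \partial_t\omega+\operatorname{div}(\omega v)=2\omega\operatorname{div}v .$$
Also $2\nabla\chi\cdot Bv=|Ba|^2-|Br|^2$. Therefore
$$\frac d{dt}\int\omega\chi^2=\int\omega(|Ba|^2-|Br|^2)+2\int\big(\omega\chi^2\operatorname{div}v+\chi\nabla\omega\cdot Bv-\omega\chi\,[B,v\cdot\nabla]\varphi\big).$$
By (P), the last integral is at most $C(|v|_s|\varphi|_k+|v|_k)|\varphi|_k$ in absolute value. By (i), its time integral is at most $C(1+\|a\|_k)\|\varphi\|_k$. By (I) and (i), $\|\varphi\|_k\le\eta\|a\|_k+C_\eta$ for any $\eta>0$. The value of $\int\omega\chi^2$ is fixed at $t=0$ and nonnegative at $t=1$. Integrate in time, sum over $j$ and rename $\eta$. ∎

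By approximation and uniqueness, (i) with $k=s$ and (ii) extend to all drifts in $\mathcal H$. With (1), they show that convergence of $(a,c)$ in $\mathcal H\times\mathcal H$ and convergence of $(v,\varphi)$ in $\mathcal H\times\mathcal Y$ are equivalent on $\mathcal M$.

**Lemma 4.** *Suppose $\|a\|_s\le R$. Then $\|c\|_s\le C$ and $\|m\|_0\le C\sqrt\lambda$. For $j=0,1,2$,*
$$\|m\|_j\le C\lambda(1+\|a\|_{2s+j}),\qquad \|c\|_{2s+j}\le C(1+\|m\|_j/\lambda).$$
*For every $\eta>0$,*
$$\|\nabla Ac\|_{(1/\rho)}\le(1+\eta)\|\nabla Aa\|_{(1/\rho)}+C_\eta . \tag{7}$$

*Proof.* Comparing the minimiser $c$ with $r$ gives
$$\|m\|_{(\rho)}^2+\lambda\|c-\bar c\|_A^2\le\lambda\|r-\bar c\|_A^2\le C\lambda .$$

Equation (6) reads $\rho m+\lambda Am=\lambda A(r-\bar c)$. Apply $\partial^\alpha$ with $|\alpha|\le2$ and test against $\partial^\alpha m$. Since $A\ge0$ and $\rho$ is bounded in $C^2$ in space,
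$$\|\partial^\alpha m\|_{(\rho)}\le\lambda\|\partial^\alpha A(r-\bar c)\|_{(1/\rho)}+C\|m\|_{|\alpha|-1}.$$
The last term is absent for $\alpha=0$. Induction on $|\alpha|$ and Lemma 3(i) give the bounds on $m$, and (6) gives those on $c$.

Differentiating (6) once and using the case $|\alpha|=1$ gives
$$\|\nabla Ac\|_{(1/\rho)}\le\|\nabla Ar\|_{(1/\rho)}+C(1+\|a\|_{2s}).$$
Now (7) follows from Lemma 3(iii), from $\|a\|_{2s}\le\eta\|a\|_{2s+1}+C_\eta$, and from $\|a\|_{2s+1}\le C(1+\|\nabla Aa\|_{(1/\rho)})$. ∎

In particular, a bound on $\|a\|_s$ bounds every drift of the sweep in $\mathcal H$. Lemma 3(ii) then gives
$$\|c-c^*\|_0\le C\|a-a^*\|_0+\|m\|_0,\qquad \|a'-a^*\|_0\le C\|c-c^*\|_0+\|m'\|_0. \tag{8}$$

## C A Lyapunov Function for IPML

**Lemma 5 (the step controls the mismatch).** *Suppose $\|a\|_s\le R$ and $\lambda$ is small in terms of $R$. Then*
$$[e]_0+\sqrt\lambda\,[e]_s+\|e\|_1\le CG, \tag{9}$$
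$$G/\lambda+y'\le C(1+u)+y/2. \tag{10}$$

*Proof.* We have $\nabla(e/\rho)=(\sigma/\rho)(m-n)$ and $\int(e/\rho)\,\rho=0$. Poincaré's inequality gives
$$\|e\|_1\le C\|m-n\|_0,\qquad \|e\|_s\le C\|m-n\|_s .$$
For $k\in\{0,s\}$, choose $t_0$ with $|e_{t_0}|_k\le\|e\|_k$. The forward drifts of $\rho$ and $\sigma$ differ by $n$, and their backward drifts differ by $m$. Applying Lemma 3(ii) from $t_0$ in both directions gives $[e]_k\le C(\|m\|_k+\|n\|_k)$. This proves (9). Applying it backwards from time 1 gives
$$\|n\|_s\le C(\|m\|_s+|e_1|_s). \tag{11}$$

*An identity.* Nelson's relation and the two continuity equations give
$$\nabla e=e\nabla\varphi+\sigma(m-n),\qquad \partial_te+\operatorname{div}(ev)=\tfrac12\operatorname{div}\big(\sigma(m+n)\big). \tag{12}$$
Using (1),
$$\frac d{dt}\int eA\varphi=-\frac12\int\sigma(m+n)\cdot A\nabla\varphi+\int\nabla e\cdot Av-\int e\,\big(A(v\cdot\nabla\varphi)-v\cdot\nabla A\varphi\big).$$
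Substitute $\nabla\varphi=a+r$, $v=(a-r)/2$ and the formula for $\nabla e$. Integration in time gives
$$\langle\sigma m,Ar\rangle+\langle\sigma n,Aa\rangle+\int e_1A\varphi_1=\int e_0A\ln\pi_0-\langle e,\Gamma\rangle, \tag{13}$$
where
$$\Gamma=A(v\cdot\nabla\varphi)-v\cdot\nabla A\varphi-Av\cdot\nabla\varphi .$$

*The right side.* By Leibniz's rule, $\Gamma+v\cdot\nabla\varphi$ is a combination of products of derivatives of $\nabla v$ and $\nabla^2\varphi$, of total order at most $2s-2$. So (P) gives
$$|\Gamma|_0\le C(|v|_s|\varphi|_{2s}+|v|_{2s-1}).$$
By (9) and Lemma 3(i) with $k=2s-1$, the right side of (13) is at most $CG(1+\|a\|_{2s-1})$.

*The left side.* We multiply each of the three terms by $\lambda$. Since $r=c+m$, (6) and (G) give, for small $\lambda$,
$$\lambda\langle\sigma m,Ar\rangle=\langle\sigma m,\ \rho m+\lambda Am+\lambda A\bar c\rangle\ge\kappa\|m\|_\lambda^2-C\lambda G .$$
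Since $a=a'-\delta$ and $m'=n-\delta$, (6) gives
$$\lambda\langle\sigma n,Aa\rangle=\langle\sigma n,\ \sigma n-\sigma\delta-\lambda A\delta+\lambda A\bar a\rangle\ge\kappa\|n\|_0^2-CG(\|\delta\|_\lambda+\lambda).$$
Finally, $\varphi_1=\ln\pi_1+\omega e_1$ with $\omega=\int_0^1(\pi_1+\tau e_1)^{-1}d\tau$. This weight satisfies the hypotheses of (G). As $|e_1|_0\le C\min(1,G)$,
$$\lambda\int e_1A\varphi_1\ge\kappa\lambda|e_1|_s^2-C\lambda G .$$

By (11), the three positive terms sum to at least $\kappa G^2$. Hence $G/\lambda\le C(1+u+\|a\|_{2s-1})$. By (6), $y'\le C(1+u+G/\lambda)$. Interpolating $\|a\|_{2s-1}\le\eta y+C_\eta$ with small $\eta$ proves (10). ∎

Two consequences will be used repeatedly:
$$y'^2\le y^2/2+C(1+u^2),\qquad D(a,c)\le CG^2 . \tag{14}$$

Let $\beta=\lambda^{1/4-d/(8s)}$, which tends to zero with $\lambda$. Define
$$\mathcal L_i=E(a_i,c_i)+D(a_i,c_i)/\lambda+\beta\lambda y_i^2 .$$

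**Lemma 6.** *There are $\kappa_0,C_0>0$ such that, for small $\lambda$, the bound $\mathcal L_i\le E^*+2$ implies*
$$\mathcal L_{i+1}-\mathcal L_i\le-\lambda\big(\kappa_0u_i^2+\beta y_i^2/4\big)+C_0\beta\lambda . \tag{15}$$

*Proof.* We drop the index $i$. The hypothesis bounds $\|a\|_s$. By (2) it also gives $\|n\|_0\le C\sqrt\lambda$. With Lemma 4 we obtain $\|\delta\|_\lambda\le C\sqrt\lambda$.

Put $F=\lambda E+D$. The drift $a'$ minimises a quadratic function, so
$$\|m'\|_{(\sigma)}^2+\lambda\|a'-\bar a\|_A^2=\|n\|_{(\sigma)}^2+\lambda\|a-\bar a\|_A^2-\|\delta\|_{(\sigma)}^2-\lambda\|\delta\|_A^2 .$$
The second formula in (2) then gives
$$2F(a',c)-2F(a,c)=-\|\delta\|_{(\sigma)}^2-\lambda\|\delta\|_A^2+\iint(\rho'-\rho)|m'|^2+\iint e\,(|m'|^2-|n|^2).$$
By (I), Lemma 3(ii) and (9),
$$\sup|\rho'-\rho|\le C\lambda^{-d/(4s)}\|\delta\|_\lambda,\qquad \sup|e|\le C\lambda^{-d/(4s)}G .$$
Since $m'=n-\delta$, the last two integrals are at most
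$$C\lambda^{-d/(4s)}\|\delta\|_\lambda\,(G+\|\delta\|_\lambda)^2\le C\beta^2\lambda^2(1+u^2+y^2),$$
where we used (10).

By the first formula in (2), $c_{i+1}$ minimises $F(a',\cdot)$. So $F/\lambda$ changes over the iteration by at most
$$-\kappa\lambda u^2+C\beta^2\lambda(1+u^2+y^2).$$
By (14), $\beta\lambda y^2$ changes by at most $-\beta\lambda y^2/2+C\beta\lambda(1+u^2)$. Adding the two bounds gives (15) for small $\beta$. ∎

## D Critical Points of the Kernel Energy

**Lemma 7.** *The set $\mathcal M$ is a real analytic Hilbert manifold with tangent spaces given by (5). On any compact set of critical points, $E$ takes finitely many values.*

*Proof.* Let $\mathcal Z=L^2(0,1;H^{s-1})$. Let $\Psi(v,\varphi)\in\mathcal Z/\mathbb R$ be the left side of (1) modulo constants. This is a continuous quadratic map on the affine space where $\varphi$ has the prescribed endpoints.

If the left side of (1) is constant, multiplying by $e^\varphi$ and integrating shows that the constant is zero. The same holds for (5) at a point of $\mathcal M$. Thus $\mathcal M=\Psi^{-1}(0)$, and (5) describes $\ker d\Psi$.

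The derivative $d\Psi$ is onto at each point of $\mathcal M$. Indeed, represent a class in $\mathcal Z/\mathbb R$ by $f$ with $\iint\rho f=0$. A preimage is
$$\dot\varphi(t)=\int_0^t\!\!\int\rho f,\qquad \dot v=\rho^{-1}\nabla\Delta^{-1}\big(\rho(f-\partial_t\dot\varphi)\big).$$
The analytic implicit function theorem proves the first claim.

At a critical point there is a multiplier $\Lambda\in(\mathcal Z/\mathbb R)^*\subset\mathcal Z^*$ with $dE+\Lambda\circ d\Psi=0$. The Hessian of $E|_{\mathcal M}$ is
$$2\|\dot v\|_A^2+\tfrac12\|\nabla\dot\varphi\|_A^2+2\Lambda(\dot v\cdot\nabla\dot\varphi). \tag{16}$$
On the tangent space, (5) gives $|\partial_t\dot\varphi|_{s-1}\le C(|\dot v|_s+|v|_s|\dot\varphi|_s)$. Hence
$$\tfrac d{dt}|\dot\varphi|_s^2\le C(|\dot\varphi|_s+|\nabla\dot\varphi|_s)(|\dot v|_s+|v|_s|\dot\varphi|_s).$$
Grönwall's inequality gives $\|\dot\varphi\|_{\mathcal Y}\le C(\|\dot v\|_s+\|\nabla\dot\varphi\|_s)$. The first two terms of (16) are therefore coercive.

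The last term is a compact form. If $\Lambda$ is a smooth function, this follows from the compact embedding $\mathcal Y\subset L^2(0,1;H^1)$. The general case follows because smooth functions are dense in $\mathcal Z^*$ and $\|\dot v\cdot\nabla\dot\varphi\|_{s-1}\le C\|\dot v\|_s[\dot\varphi]_s$.

The Hessian is thus a self-adjoint Fredholm operator. In an analytic chart, use the implicit function theorem to solve the critical point equation in the directions orthogonal to its kernel. Nearby critical points then correspond, with equal values, to those of an analytic function $g$ of finitely many variables.

The Łojasiewicz inequality states that $|g-g(0)|^{\vartheta}\le C|\nabla g|$ near $0$ for some $\vartheta\in(0,1)$. So all nearby critical points have the same energy. Compactness finishes the proof. ∎

**Lemma 8.** *For each $Y$ there is a compact set $\mathcal K_Y$ of critical points with the following property. Every sequence of sweeps with $\lambda\to0$, $u\to0$ and $y\le Y$ has a subsequence along which $(a,c)$ converges in $\mathcal H\times\mathcal H$ to a point of $\mathcal K_Y$.*

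*Proof.* We pass to subsequences without relabelling. By Lemmas 4 and 5, $G\le C\lambda$, and $a,c,a'$ are bounded in $\|\cdot\|_{2s}$. The functions $\varphi,\psi$ are bounded in $\mathcal Y$. By the Arzelà–Ascoli theorem they converge in $C([0,1];H^{s-1})$, so their gradients converge uniformly.

Let $q=e/\lambda$. By (9) and (12), $q$ is bounded in $L^2H^1\cap L^\infty L^2$ and $\partial_tq$ is bounded in $L^2H^{-1}$. By the Aubin–Lions lemma, $q$ converges in $L^2L^2$. By (6), and since $\sup|e|\to0$,
$$\sigma m/\lambda-A(c-\bar c)=-em/\lambda\to0,\qquad \sigma n/\lambda-A(a'-\bar a)=\sigma\delta/\lambda\to0$$
in $L^2L^2$.

The first equation in (12) now shows that $A(c-a')$ converges in $L^2H^{-1}$. Also $c+a'=\nabla\psi-m'$ converges in $L^2L^2$. Thus $c$, $a'$ and $a=a'-\delta$ converge in $L^2L^2$, and by interpolation in $\mathcal H$. The limit is feasible because $e_1\to0$ and $m\to0$.

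Keep the same letters for the limits, and put $U=A(a-\bar a)$ and $V=A(c-\bar c)$. Equations (12) become
$$\nabla q-q\nabla\varphi=V-U,\qquad \partial_tq+\operatorname{div}(qv)=\tfrac12\operatorname{div}(U+V).$$
Let $(\dot v,\dot\varphi)$ satisfy (5). Test the second equation against $\dot\varphi$, then use (5) and the first equation:
$$\begin{aligned}
0&=-\langle q,\partial_t\dot\varphi+v\cdot\nabla\dot\varphi\rangle+\tfrac12\langle U+V,\nabla\dot\varphi\rangle\\
&=\langle q,\operatorname{div}\dot v+\dot v\cdot\nabla\varphi\rangle+\tfrac12\langle U+V,\nabla\dot\varphi\rangle\\
&=\langle U,\dot v+\tfrac12\nabla\dot\varphi\rangle+\langle V,-\dot v+\tfrac12\nabla\dot\varphi\rangle .
\end{aligned}$$
The last line is $dE(\dot v,\dot\varphi)$, so the limit is critical.

Let $\mathcal K_Y$ be the set of all such limits. Given a sequence in $\mathcal K_Y$, approximate its $j$th term within $1/j$ by a sweep with $\lambda,u\le1/j$ and $y\le Y$. The argument above gives a subsequence converging in $\mathcal K_Y$. So $\mathcal K_Y$ is compact. ∎

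## E The Approach to the Bridge

**Lemma 9.** *There is $\theta\in(0,1)$ such that, for each small $\lambda$, some index $1\le i_1\le C\ln(1/\lambda)$ satisfies*
$$\theta^{i_1}\le\lambda,\qquad y_{i_1}\le C,\qquad \mathcal L_{i_1}\le E^*+C\lambda i_1,$$
*and $\mathrm{err}_i\le C(\theta^i+i\lambda)$ for all $i\le i_1$.*

*Proof.* **Step 1: the marginal error contracts.** Let $K_j^2=D_{\rm KL}(\rho^j_1\|\pi_1)$, and suppose $\|a_j-a^*\|_{2s}\le1$. Lemma 4 gives $\|m_j\|_0+\|m_j'\|_0\le C\lambda$. With $w=\ln(\rho/\sigma)$, Lemma 1 gives
$$-\frac d{dt}D_{\rm KL}(\rho_t\|\sigma_t)\le-\frac14\int\rho|\nabla w|^2+\int\rho|m|^2\le-\kappa D_{\rm KL}(\rho_t\|\sigma_t)+\int\rho|m|^2 .$$
The second inequality is the logarithmic Sobolev inequality for $\sigma_t$. It holds uniformly because $\kappa\le\sigma\le C$ on the torus.

Integrate from time 1 to time 0. Then argue in the same way, from time 0 to time 1, for $(\rho^{j+1},\sigma^j)$, whose forward drifts differ by $m'_j$. For a fixed $\theta\in(0,1)$ we obtain
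$$K_{j+1}\le\theta K_j+C\lambda,\qquad \|\delta_j\|_0\le C(K_j+\lambda). \tag{17}$$
The second bound follows from (2) and $\delta=n-m'$.

**Step 2: a higher norm grows slowly.** Fix $\eta>0$ with $\theta^{1/(4s+2)}(1+\eta)<1$. Let $M_j=\|\nabla Aa_j\|_{(1/\rho^j)}$.

Suppose $\|a_j-a^*\|_{2s}\le\varepsilon\le1$. By (8), Lemma 3(ii) and (I), the densities $\rho^j,\sigma^j,\rho^{j+1}$ are uniformly close to $\rho^*$ when $\varepsilon$ and $\lambda$ are small. Their ratios are then close to 1. Applying (7) to both half steps, we can fix $\varepsilon$ so that
$$M_{j+1}\le(1+\eta)M_j+C. \tag{18}$$
We also take $\varepsilon$ small enough that $|\pi_1-\rho_1^j|_\infty\le\frac12\inf\rho^j$.

**Step 3: the iterates stay close.** For fixed $j$, Lemma 4 bounds $\|a_j\|_{2s+2}$ uniformly in $\lambda$. By Lemmas 3(ii) and 4, $a_j$ converges in $\|\cdot\|_0$ to the exact IPFP iterate as $\lambda\to0$. By (I) it converges in $\|\cdot\|_{2s+1}$.

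Given $\varepsilon'\le\varepsilon/2$, Lemma 2 thus provides an index $i_0\ge1$ such that $\|a_{i_0}-a^*\|_{2s+1}\le\varepsilon'$ for all small $\lambda$. Then $K_{i_0}\le C\varepsilon'$. Set
$$i_1=i_0+\lceil\ln\lambda/\ln\theta\rceil .$$

Let $i\le i_1$, and suppose $\|a_j-a^*\|_{2s}\le\varepsilon$ for $i_0\le j<i$. For these $j$ we have $\lambda\le\theta^{j-i_0}$. So (17) and (18) give
$$\|\delta_j\|_0\le C(\varepsilon'+\sqrt\lambda)\,\theta^{(j-i_0)/2},\qquad \|\delta_j\|_{2s+1}\le C(1+\eta)^{j-i_0},$$
with $C$ independent of $\varepsilon'$ and $i_0$. By (I) and the choice of $\eta$,
$$\sum_{j=i_0}^{i-1}\|\delta_j\|_{2s}\le C(\varepsilon'+\sqrt\lambda)^{1/(2s+1)} .$$
Fix $\varepsilon'$ so that this is at most $\varepsilon/2$ for small $\lambda$. Induction gives $\|a_i-a^*\|_{2s}\le\varepsilon$ for $i_0\le i\le i_1$. As $i_0$ is now fixed, for all $j\le i_1$ we have
$$\|a_j\|_{2s}+\|c_j\|_{2s}\le C,\qquad \|m_j\|_0+\|m'_j\|_0\le C\lambda,\qquad K_j\le C(\theta^j+\lambda). \tag{19}$$

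**Step 4: errors add up linearly.** Fix $i$ with $i_0\le i\le i_1$. We first build a feasible diffusion near $\mathbb P_{a_i}$. Set
$$z_t=e^{(1-t)\Delta/2}(\pi_1-\rho^i_1),\qquad J=t\nabla z-\nabla\Delta^{-1}z,\qquad \tilde\rho=\rho^i+tz,\qquad \tilde a=(\rho^ia_i+J)/\tilde\rho .$$
Then $\tilde\rho\ge\kappa$ by the choice of $\varepsilon$. It solves the forward equation with drift $\tilde a$ and has endpoints $\pi_0,\pi_1$. Since $\|J\|_k\le C|\pi_1-\rho_1^i|_k$ for $k=0,s$, we have
$$\|\tilde a\|_s\le C,\qquad \|\tilde a-a_i\|_0\le CK_i .$$

Let $\tilde c=\nabla\ln\tilde\rho-\tilde a$, and define
$$\Phi^+(a)=\tfrac12\|\tilde a-a\|_{(\tilde\rho)}^2-\tfrac12\|a^*-a\|_{(\rho^*)}^2,\qquad \Phi^-(c)=\tfrac12\|\tilde c-c\|_{(\tilde\rho)}^2-\tfrac12\|c^*-c\|_{(\rho^*)}^2 .$$
Since $\tilde\rho$ and $\rho^*$ have the same endpoints, integrating Lemma 1 gives
$$\Phi^+(a_j)=\Phi^-(r_j),\qquad \Phi^-(c_j)=\Phi^+(r'_j).$$
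By Lemma 3(ii) and (19),
$$|\Phi^-(c_j)-\Phi^-(r_j)|=\big|\big\langle m_j,\ \tilde\rho\tilde c-\rho^*c^*-\tfrac12(\tilde\rho-\rho^*)(r_j+c_j)\big\rangle\big|\le C\lambda\|\tilde a-a^*\|_0 .$$
The same bound holds for $|\Phi^+(a_{j+1})-\Phi^+(r'_j)|$. Summing over $j<i$,
$$\Phi^+(b)\le\Phi^+(a_i)+Ci\lambda\|\tilde a-a^*\|_0\le CK_i^2+Ci\lambda\|\tilde a-a^*\|_0 .$$

The function $\ln(d\mathbb P^*/d\mathbb P_b)$ is a sum of bounded functions of $X_0$ and of $X_1$. It has the same mean under $\mathbb P_{\tilde a}$ and $\mathbb P^*$. Therefore
$$\Phi^+(b)=D_{\rm KL}(\mathbb P_{\tilde a}\|\mathbb P_b)-D_{\rm KL}(\mathbb P^*\|\mathbb P_b)=D_{\rm KL}(\mathbb P_{\tilde a}\|\mathbb P^*)\ge\kappa\|\tilde a-a^*\|_0^2 .$$
Hence $\|\tilde a-a^*\|_0\le C(K_i+i\lambda)$. With (8) and (19), this bounds $\mathrm{err}_i$ as claimed. Indices below $i_0$ are covered by enlarging $C$.

At $i=i_1$, (19) gives $D(a_i,c_i)\le C\lambda^2$. Convexity of $E$ and the first bound in (19) give $E(a_i,c_i)\le E^*+C\,\mathrm{err}_i$. The bound on $\mathcal L_{i_1}$ follows. ∎

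## F Proof of Theorem 1

Here $o(1)$ denotes a quantity that tends to zero with $\lambda$, uniformly in all indices.

**Step 1: the Lyapunov function cannot climb.** Suppose $\mathcal L_i\le E^*+2$ and $\mathcal L_{i+1}>\mathcal L_i$. By (15),
$$y_i\le Y_0:=2\sqrt{C_0},\qquad u_i^2\le C_0\beta/\kappa_0,\qquad \mathcal L_{i+1}-\mathcal L_i\le C_0\beta\lambda .$$
By (10) and (14), $\mathcal L_i=E(a_i,c_i)+O(\lambda)$. By Lemma 8, the interval $[\mathcal L_i,\mathcal L_{i+1}]$ lies within $o(1)$ of the set $E(\mathcal K_{Y_0})$. This set is finite by Lemma 7.

All such upward steps therefore lie in one set of measure $o(1)$. If $j>i$ and $\mathcal L_j>\mathcal L_i$, the upward steps between them cover $[\mathcal L_i,\mathcal L_j]$. Lemma 9 gives $\mathcal L_{i_1}\le E^*+o(1)$. Induction on $j$ now yields
$$\mathcal L_j\le\mathcal L_i+o(1),\qquad \mathcal L_j\le E^*+o(1)\qquad(i_1\le i\le j). \tag{20}$$

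So (14) and (15) hold for all $i\ge i_1$, with uniform constants. The drifts are bounded in $\mathcal H$, and $D(a_i,c_i)\le C\lambda$. This proves the second claim in (a). Lemma 4 also gives $y_i^2\le C/\lambda$.

**Step 2: slow stretches pass near critical points.** Let $I$ be an interval of indices, all at least $i_1$, that either starts at $i_1$ or has length at least $1/\lambda$. Then $y^2\le C|I|$ at its first index. Summing (14) gives
$$\sum_{j\in I}y_j^2\le C\sum_{j\in I}(1+u_j^2).$$
For $\xi\le1$, call $I$ *$\xi$-slow* if $\sum_Iu_j^2\le\xi^2|I|$. By Markov's inequality, a $\xi$-slow interval contains an index $j$ with $u_j\le2\xi$ and $y_j\le Y$, where $Y$ does not depend on $\xi$.

Set $\mathcal K=\mathcal K_Y\cap\{E\le E^*\}$. Lemma 8 and (20) give the following statement.

(∗) For each $\varepsilon>0$, if $\xi$ and $\lambda$ are small enough, every $\xi$-slow interval contains an iterate within $\varepsilon$ of $\mathcal K$.

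**Step 3: proof of (c).** Split the indices $i\ge i_1$ into blocks of length $\lceil1/\lambda\rceil$. Fix $\xi$ and let $\lambda$ be small. By (15), $\mathcal L$ falls by at least $\kappa_0\xi^2/2$ over each block that is not $\xi$-slow. By (20), it rises by at most $\kappa_0\xi^2/4$ between two such blocks. Since $\mathcal L\ge0$, there are at most $C/\xi^2$ of them.

For $i,j$ in a $\xi$-slow block $I$, the Cauchy–Schwarz inequality gives
$$\|a_i-a_j\|_0\le\lambda\sum_{k\in I}u_k\le2\xi .$$
Lemmas 3(ii) and 4 then give $\|c_i-c_j\|_0\le C(\xi+\sqrt\lambda)$. Apply (∗) with $\varepsilon/2$. For small $\xi$ and $\lambda$, the whole block lies within $\varepsilon$ of $\mathcal K$. The remaining indices number at most $i_1+C/(\xi^2\lambda)$. This proves (c).

**Step 4: proof of (a).** By Lemma 9 we may take $i>i_1$. Put $S_i=\sum_{j=i_1}^{i-1}u_j^2$. Convexity of $E$ and smoothness of the bridge give the first inequality below, and (15) gives the second:
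$$E^*-C\,\mathrm{err}_i\le\mathcal L_i\le E^*+C\lambda i_1+C_0\beta\lambda i-\kappa_0\lambda S_i . \tag{21}$$
Thus $S_i\le C(i+\mathrm{err}_i/\lambda)$. By (14), $y_i^2\le C(1+S_i)$. Using (8), Lemmas 4 and 9, and the Cauchy–Schwarz inequality,
$$\mathrm{err}_i\le C\|a_i-a^*\|_0+C\lambda(1+y_i)\le C\lambda\big(i+\sqrt{iS_i}\big)\le C\lambda i+C\sqrt{\lambda i\,\mathrm{err}_i}.$$
Hence $\mathrm{err}_i\le C\lambda i$. Step 1 gives $\mathrm{err}_i\le C$.

**Step 5: proof of (b).** The bridge is not critical, so its distance from the compact set $\mathcal K$ is some $3\varepsilon>0$. Fix $\xi$ from (∗). By (a), there is $\tau>0$ such that $\mathrm{err}_i\le\varepsilon$ for $i_1\le i\le\tau/\lambda$.

By (∗), no interval $[i_1,i)$ with $i_1<i\le\tau/\lambda$ is $\xi$-slow. So $S_i\ge\xi^2(i-i_1)$. For small $\lambda$, (21) gives
$$\mathcal L_i\le E^*-\kappa\lambda i\qquad(Ci_1\le i\le\tau/\lambda).$$
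By (20), $\mathcal L_i\le E^*-\kappa\tau/2$ for all larger $i$. The first inequality in (21) now gives (b). ∎

## G Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\mathbf e$ be the first coordinate vector. For any smooth $\zeta(t)$, the pair $\dot\varphi=0$, $\dot v=\zeta\,\mathbf e/\rho^*$ satisfies (5). If the bridge is critical, then
$$\int\frac1{\rho_t^*}\,\mathbf e\cdot A(a_t^*-c_t^*-\bar a_t+\bar c_t)\,dx=0$$
for every $t$. By Lemma 2, the marginals for which this fails at $t=1$ form an open set. We show that the set is dense.

Start from any marginals. Keep $f_0$ fixed in (3), and vary $w=\ln(f_1\hat h_1)$ over $C^\infty(\mathbb T)$. After normalisation, each $w$ defines the bridge between its own marginals, and these marginals depend continuously on $w$. Up to a positive factor, the integral at $t=1$ is
$$\mathcal J(w)=\int e^{-w}(A\partial_1w+g)\,dx,$$
where $g$ is a smooth function independent of $w$.

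The functional $\mathcal J$ is analytic along lines. If it vanished on an open set, it would vanish everywhere. The coefficient of $\tau$ in $\mathcal J(\tau w)$ is $-\int wg$, so we would have $g=0$. The coefficient of $\tau^3$ would then give $\int w^2A\partial_1w=0$ for all $w$.

Take $w=\cos\omega x_1+\sin2\omega x_1$ with $\omega=2\pi/L$. The average of $w^2A\partial_1w$ over $\mathbb T$ is
$$\tfrac\omega2\big((1+4\ell^2\omega^2)^s-(1+\ell^2\omega^2)^s\big)\ne0 .$$
This contradiction proves density. ∎

*Proof of Corollary 1.* A minimising sequence for $E$ on $\mathcal M$ is bounded in $\mathcal H\times\mathcal Y$ by Lemma 3(i). Along a subsequence it converges weakly, with $\nabla\varphi$ converging strongly in $L^2L^2$. The constraints pass to the limit, so a minimiser exists. Every minimiser is critical and has $E\le E^*$. It remains to show that there is only one critical point with $E\le\varepsilon_0$.

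Extend the endpoint data to an element of $\mathcal Y$ by a continuous linear map, for instance
$$(1-t)e^{t\Delta}\ln\pi_0+t\,e^{(1-t)\Delta}\ln\pi_1 .$$
The system $dE+\Lambda\circ d\Psi=0$, $\Psi=0$ is then posed on a fixed space and depends smoothly on the endpoint data in $H^s\times H^s$.

For the endpoints of $\bar\rho$, the system is solved by $(\bar a,\bar c)$ with $\Lambda=0$. Its linearisation there is invertible, because $d\Psi$ is onto and (16) is coercive on $\ker d\Psi$. For nearby endpoints, the implicit function theorem gives exactly one solution in a fixed neighbourhood.

If $\varepsilon_0$ is small, every critical point with $E\le\varepsilon_0$ belongs to this neighbourhood. Indeed, its drifts are close to $(\bar a,\bar c)$ in $\mathcal H$, so $\varphi$ is close to $\ln\bar\rho$ in $\mathcal Y$ by Lemma 3(ii) and (1). Its multiplier is small, since $dE$ is small and $d\Psi$ has uniformly bounded right inverses nearby. Finally, $\mathcal K$ is nonempty by Theorem 1c. ∎

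## H Proof of Proposition 1

Constants here may depend on $\lambda$ and $i$. The sampled algorithm starts from $b$ frozen on the grid, which converges to $b$ in $\mathcal H$. By induction and symmetry it suffices to treat one backward step.

Let $a$ be the smooth population drift and let $X\sim\mathbb P_a$. Condition on the sampled drift $\hat a$. We may assume $\|\hat a-a\|_s\le1$, since this event has probability tending to one.

Let $k_x$ represent evaluation at $x$ in the RKHS. As $s>d/2+2$, the map $x\mapsto k_x$ is $C^2$ with values in the RKHS. After an integration by parts, (6) reads $(T_t+\lambda)c_t=\lambda\bar c_t+z_t$, where
$$T_tf=\mathbb E[k_{X_t}f(X_t)],\qquad z_t=-\mathbb E[\nabla_xk_{X_t}+k_{X_t}a_t(X_t)].$$
On the $j$th grid interval, the solution of (4) satisfies $(\hat T_j+\lambda)\hat c_j=\lambda\bar c_{t_j}+\hat z_j$. Here $\hat T_jf$ and $\hat z_j$ are the sample averages of
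$$k_{\hat X_{j+1}}f(\hat X_{j+1})\qquad\text{and}\qquad k_{\hat X_{j+1}}(\hat X_j-\hat X_{j+1})/\Delta t$$
over the simulated paths $\hat X$. The variance of $\hat T_j$ in Hilbert–Schmidt norm is at most $C/N$. The variance of $\hat z_j$ in RKHS norm is at most $C(1/\Delta t+|\hat a_j|_s^2)/N$.

Gaussian integration by parts gives
$$\mathbb E\hat z_j=-\mathbb E\big[\nabla_xk_{\hat X_{j+1}}+k_{\hat X_{j+1}}\hat a_j(\hat X_j)\big].$$
Drive $X$ and $\hat X$ by the same initial point and Brownian motion. Since $a$ is Lipschitz, Grönwall's inequality gives
$$\max_j\mathbb E|\hat X_j-X_{t_j}|\le C\epsilon,\qquad \epsilon=\|\hat a-a\|_s+\sqrt{\Delta t}.$$
For $t$ in the $j$th interval, $\mathbb E\hat T_j-T_t$ therefore has norm at most $C\epsilon$. Likewise, $\mathbb E\hat z_j-z_t$ has norm at most $C(\epsilon+|\hat a_t-a_t|_s)$.

The operator $(\hat T_j+\lambda)^{-1}$ has norm at most $1/\lambda$. Subtracting the two normal equations and integrating in time gives
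$$\mathbb E\big[\|\hat c-c\|_s^2\,\big|\,\hat a\big]\le C\Big(\|\hat a-a\|_s^2+\Delta t+\frac1{N\Delta t}\Big).$$
The right side tends to zero in probability, which completes the induction. ∎
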